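\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thrm}{Theorem}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{ex}{Example}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\ball}{\mathbf{S}}
\DeclareMathOperator{\absco}{absco}

\begin{document}

\title{\Large\textbf{A Direct Proof of the Overshooting Estimate\\
for Stable Quasi-Controllable Discrete Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section*{\centering\normalsize INTRODUCTION}

A stable control system may travel far from its equilibrium before it
settles, and the size of this excursion often decides whether the
system is usable. This \emph{peak effect} was studied for stationary
linear systems in, for example, \cite{Izm,APS}. If the system matrix
can change at every step, a bound must hold for all sequences of
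matrices at once.

The difficulty is already visible for the pair
\[
\begin{pmatrix}0&a\\0&0\end{pmatrix},\qquad
\begin{pmatrix}0&0\\1/a&0\end{pmatrix},\qquad a\ge1 .
\]
Its products are bounded and it has no common invariant line, yet one
step can enlarge the state $a$ times. To control the peak one must
therefore measure how far the matrices are from having a common
invariant subspace.

Such a measure was introduced by Kozyakin and Pokrovskii. The main
theorem of Kozyakin, Kuznetsov and Pokrovskii
\cite[Theorem~4]{KKP}, see also \cite[Theorem~2.3]{KP}, says that
\emph{a Lyapunov absolutely stable quasi-controllable system in
$\bbR^N$ magnifies no initial state by more than $1/\sigma_p$}. Here
$\sigma_p$, $p\ge N-1$, is the quasi-controllability measure.

We know of two earlier routes to this result. The first
\cite{KKP,KP} argues by contradiction. From one excessive peak it
produces, for every vector, an expanding product of bounded length. It
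then concatenates these products and estimates the resulting trajectory
between the junctions. Kozyakin \cite{K08} follows the same plan to
estimate the joint spectral radius.

The second route is shorter and is implicit in
\cite[Section~4.2]{K09}. There $\sigma_p$ is used to bound the
eccentricity of a Barabanov norm, that is, the ratio of its largest and
smallest values on the unit sphere. For a stable system one may use
instead the elementary norm of Rota and Strang \cite{RS}. In either
version one builds a norm that does not increase along trajectories,
bounds its eccentricity, and passes back to the original norm.

The proof below has no intermediate construction. We follow a
trajectory, use the definition of $\sigma_p$ to return to a multiple of
its initial point, and follow it again. The gain is squared, while the
result still obeys the original bound $\chi$. Hence
$\sigma_p\chi^2\le\chi$, which is the theorem.

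Applying a product to the convex combination supplied by $\sigma_p$ is
an idea from \cite[Lemma~1]{KKP}. Joining two products by a short one
with a controlled loss of norm is also familiar, notably from Feng
\cite{Feng}; see \cite{Bui} for nonnegative matrices. Our contribution
is the observation that comparing one doubled product with $\chi$
itself replaces all the remaining steps. No result of the cited papers
is used in the proofs.

\section*{\centering\normalsize QUASI-CONTROLLABLE FAMILIES}

This section recalls the notions of \cite{KKP} and computes the
measure for one family.

\subsection*{\normalsize Definitions and basic properties}

Fix any norm $\|\cdot\|$ in $\bbR^N$ and put
$\ball(t)=\{x:\|x\|\le t\}$. Write $\absco W$ for the convex hull of
$W\cup(-W)$. A finite nonempty family $\fA$ of real $N\times N$
matrices is \emph{quasi-controllable} if its only common invariant
subspaces are $\{0\}$ and $\bbR^N$.

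Let $\fA_k$ consist of the products of at most $k$ matrices from $\fA$,
including the empty product $I$. Put $\fA_k(z)=\{Lz:L\in\fA_k\}$ and
$\fR=\bigcup_{k\ge0}\fA_k$. The \emph{$p$-measure of
quasi-controllability} is
\[
\sigma_p(\fA)=\inf_{\|z\|=1}
\sup\{t:\ball(t)\subseteq\absco\fA_p(z)\}.
\]
The polytope $\absco\fA_p(z)$ is closed and scales with $z$, so the
definition gives
\begin{equation}\label{ball}
\ball\bigl(\sigma_p(\fA)\|z\|\bigr)\subseteq\absco\fA_p(z),
\qquad z\in\bbR^N .
\end{equation}

The next fact is \cite[Theorem~2]{KKP}. The main theorem needs it only
in order to divide by $\sigma_p$; we prove it for completeness.

\begin{thrm}\label{pos}
For $p\ge N-1$, quasi-controllability of $\fA$ is equivalent to
$\sigma_p(\fA)>0$.
\end{thrm}

\begin{proof}
Let $\fA$ be quasi-controllable. We start with the dimension count of
\cite{KKP}. For $z\ne0$ let $V_k$ be the span of $\fA_k(z)$. Then
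$V_{k+1}$ contains $V_k$ and each $AV_k$, $A\in\fA$. If
$V_k\ne\bbR^N$, then $V_k$ is not invariant, so $V_{k+1}$ is strictly
larger. Since $\dim V_0=1$, we get $V_p=\bbR^N$.

Consequently the continuous function
\begin{equation}\label{supp}
h(z,u)=\max_{L\in\fA_p}|\langle u,Lz\rangle|
\end{equation}
has a positive minimum $m$ on the compact set $\|z\|=1$,
$\langle u,u\rangle=1$. But $h(z,\cdot)$ is the support function of
$\absco\fA_p(z)$. So for every unit $z$ this polytope contains the
Euclidean ball of radius $m$ about $0$, and $\sigma_p(\fA)>0$.

Conversely, if $\sigma_p(\fA)>0$, then by (\ref{ball}) a nonzero
invariant subspace contains a ball of positive radius, and so is
$\bbR^N$.
\end{proof}

\subsection*{\normalsize An example}

\begin{ex}\label{sharp}
Let $a\ge1$ and $\|x\|=\max\{|x_1|,|x_2|\}$. The family $\fA$ of four
matrices
\[
\begin{pmatrix}1&0\\ \pm a&0\end{pmatrix},\qquad
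\begin{pmatrix}0&1/a\\0&\pm1\end{pmatrix}
\]
has $\sigma_p(\fA)=1/a$ for all $p\ge1$, and
$\sup_{R\in\fR}\|R\|=a$.
\end{ex}

Indeed, put $w(x)=\max\{|x_1|,|x_2|/a\}$. The matrices send $x$ to
$x_1(1,\pm a)$ and $(x_2/a)(1,\pm a)$, and none of them increases $w$.
Thus $\absco\fA_p(x)$ is the rectangle with vertices
$w(x)(\pm1,\pm a)$ for every $p\ge1$. Its inscribed and circumscribed
balls about $0$ have radii $w(x)$ and $aw(x)$. Both claims follow,
because $w$ ranges over $[1/a,1]$ on the unit sphere.

\section*{\centering\normalsize THE PEAK EFFECT}

We turn to the main theorem, which concerns the equation
\begin{equation}\label{sys}
x(n+1)=A(n)x(n),\qquad A(n)\in\fA .
\end{equation}

\subsection*{\normalsize A priori estimate of overshooting}

The \emph{overshooting measure} $\chi(\fA)$ is the least
$\mu\le\infty$ such that $\|x(n)\|\le\mu\|x(0)\|$ for all $n\ge0$, all
sequences $A(n)$ and all nonzero solutions of (\ref{sys}). In other
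words,
\begin{equation}\label{chi}
\chi(\fA)=\sup\{\|Rx\|:R\in\fR,\ \|x\|=1\}\ge1 .
\end{equation}
Equation (\ref{sys}) is \emph{Lyapunov absolutely stable} with respect
to $\fA$ if $\chi(\fA)<\infty$.

\begin{thrm}\label{main}
If {\rm(\ref{sys})} is Lyapunov absolutely stable with respect to
$\fA$, then $\sigma_p(\fA)\chi(\fA)\le1$ for every $p\ge0$. If, in
addition, $\fA$ is quasi-controllable and $p\ge N-1$, then
\[
\chi(\fA)\le\frac1{\sigma_p(\fA)}<\infty .
\]
\end{thrm}

The second assertion is \cite[Theorem~4]{KKP}, with the same hypotheses
and the same constant. By Example~\ref{sharp}, equality can occur with
any prescribed value $\chi(\fA)\ge1$.

\subsection*{\normalsize Proof of Theorem \protect\ref{main}}

Write $\sigma=\sigma_p(\fA)$ and $\chi=\chi(\fA)$. Let $R\in\fR$ and
$\|x\|=1$. By (\ref{ball}) with $z=Rx$, the vector $\sigma\|Rx\|\,x$ is
a convex combination of the vectors $\pm LRx$, $L\in\fA_p$. Apply $R$
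and take norms. Since $RLR\in\fR$,
\[
\sigma\|Rx\|^2\le\max_{L\in\fA_p}\|RLRx\|\le\chi .
\]
The supremum over $R$ and $x$ gives $\sigma\chi^2\le\chi$. As
$1\le\chi<\infty$, we have $\sigma\chi\le1$. The second assertion
follows because $\sigma>0$ by Theorem~\ref{pos}.\qed

\medskip
\noindent\textbf{Remark.}
Theorem~\ref{main} also holds for infinite families. The convex hulls
may then fail to be closed, so one runs the proof with any
$0<t<\sigma$ in place of $\sigma$ and lets $t\uparrow\sigma$; the case
$\sigma=0$ of the first assertion is trivial. For positivity, apply
Theorem~\ref{pos} to a finite subfamily with the same linear span. It
has the same invariant subspaces, and its measure is no larger.

\subsection*{\normalsize Application to the joint spectral radius}

Let $a_n$ be the largest operator norm of a product of $n$ matrices
from $\fA$, and let $\rho(\fA)=\limsup a_n^{1/n}$ be the joint spectral
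radius. The upper estimate of \cite[Theorem~1]{K08}, proved there by
the concatenation method, follows by rescaling.

\begin{cor}\label{jsr}
Let $\fA$ be finite and quasi-controllable, $p\ge N-1$ and
$\rho=\rho(\fA)$. Then
\[
a_n\le\frac{\max\{1,\rho^p\}}{\sigma_p(\fA)}\,\rho^n,\qquad n\ge1 .
\]
\end{cor}

\begin{proof}
Take $r>\rho$ and put $c=\max\{1,r^p\}$. The sequence $r^{-n}a_n$ is
bounded, so $\chi(r^{-1}\fA)<\infty$. Since $r^k\le c$ for
$0\le k\le p$,
\[
\absco\fA_p(z)\subseteq c\,\absco\,(r^{-1}\fA)_p(z),
\]
whence $\sigma_p(r^{-1}\fA)\ge\sigma_p(\fA)/c>0$. Theorem~\ref{main}
for $r^{-1}\fA$ gives $r^{-n}a_n\le c/\sigma_p(\fA)$. Now let
$r\downarrow\rho$.
\end{proof}

\section*{\centering\normalsize PERSISTENCE OF INSTABILITY}

In \cite{KKP} the growing trajectory is used once more, to show that
instability survives small perturbations. This too follows from the
estimates above.

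\begin{thrm}\label{rob}
Let the matrices of $\fA(\tau)=\{A_1(\tau),\ldots,A_M(\tau)\}$ be
continuous at $\tau=0$. If $\fA(0)$ is quasi-controllable and
$\chi(\fA(0))=\infty$, then $\rho(\fA(\tau))>1$, and hence
$\chi(\fA(\tau))=\infty$, for all $\tau$ near $0$.
\end{thrm}

\begin{proof}
Fix $p\ge N-1$. As $\tau\to0$, the functions (\ref{supp}) of
$\fA(\tau)$ converge to that of $\fA(0)$ uniformly on compact sets. So
the proof of Theorem~\ref{pos} gives $s>0$ with
$\sigma_p(\fA(\tau))\ge s$ near $0$. In particular, these families are
quasi-controllable.

Choose a product $R(0)$ of matrices from $\fA(0)$ with
$\|R(0)\|>\max\{1,1/s\}$. The product $R(\tau)$ with the same indices
satisfies this inequality near $0$. By Corollary~\ref{jsr}, this is
impossible if $\rho(\fA(\tau))\le1$.
\end{proof}

The construction in \cite{KKP} yields in addition an exponentially
growing trajectory from every nonzero initial state. That refinement
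is not part of the overshooting theorem, and we do not reprove it.

\renewcommand{\refname}{\centering\normalsize REFERENCES}
\end{document}
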